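# The price of a cardinality constraint in multi-agent contracts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gong et al. (2025) study multi-agent contracts in which at most $k$ agents exert effort. We ask how much this constraint costs the principal. Let $\mathrm{OPT}_k$ be her optimal utility with $k$ seats, and let $\ell>k$. For XOS rewards we prove $\mathrm{OPT}_\ell\le R(\ell/k)\,\mathrm{OPT}_k+\mathrm{OPT}_1$, where $R(r)=2r^2\ln\frac{2r}{2r-1}$. As $k\to\infty$ and $\ell/k\to r$, the coefficient is optimal for every $r\ge1$, and the term $\mathrm{OPT}_1$ can be dropped if $r\ge2$. In particular, one extra seat can be worth a factor approaching $\ln4$ in arbitrarily large teams. For subadditive rewards we determine the worst ratio $\mathrm{OPT}_\ell/\mathrm{OPT}_k$ for all $k<\ell$, up to a factor $1+o(1)$ as $\ell\to\infty$. One extra seat can then be worth a factor $(\rho+o(1))\sqrt k$, where $\rho\approx0.853$. We also show that $(\rho+o(1))\sqrt k$ is the best approximation factor for the subadditive $k$-cardinality problem with polynomially many value and demand queries.

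**Keywords** Contract design · Cardinality constraint · Complement-free functions · Approximation algorithms

## 1 Introduction

Contract theory studies how payments can induce effort that cannot be observed. In a team, the payment that an agent requires depends on his marginal contribution, and hence on who else works. Dütting et al. (2023) model this with a set function that gives the expected reward of each team. The principal chooses a team and pays each member the smallest share of the reward that makes him work.

Gong et al. (2025) add the requirement that the team has at most $k$ members, motivated by confidentiality and ease of management. Their algorithm takes $k$ as given. In these applications, however, the principal sets $k$ herself, so she needs to know what she gives up by doing so. How much larger can $\mathrm{OPT}_\ell$, her optimal utility with $\ell$ seats, be than $\mathrm{OPT}_k$? In particular, how much can one more seat be worth?

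If effort is free and the reward is XOS, averaging gives the answer $\ell/k$, so one seat hardly matters in a large team. The same answer holds for submodular rewards with costs. We show that it fails beyond submodularity. Removing one member barely changes the reward, but it can reduce the marginal contributions of all the others at once.

For XOS rewards, the ratio $r=\ell/k$ is replaced by
$$R(r)=2r^2\ln\frac{2r}{2r-1}=r+\frac14+\frac1{12r}+\cdots .$$
We prove $\mathrm{OPT}_\ell\le R(r)\mathrm{OPT}_k+\mathrm{OPT}_1$ by an algorithm that shrinks a given team using only value queries (Theorem 1). The coefficient is asymptotically optimal as $k\to\infty$, even for $\ell=k+1$, where it tends to $\ln4$ (Theorem 2). Thus $R(r)$ is the exact limiting loss when $\mathrm{OPT}_1=o(\mathrm{OPT}_k)$. It is also exact when costs are equal. For $r\ge2$ it is exact over all XOS instances (Theorem 3).

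For subadditive rewards we find the asymptotically exact loss for all $k<\ell$ (Theorem 4). It is about $0.853\sqrt\ell$ throughout the range $2.75\sqrt\ell\le k\le\ell-1$. In the worst case, losing one seat is therefore as harmful as losing almost all of them. The same analysis determines the approximability of the subadditive $k$-cardinality problem with value and demand queries, including the leading constant (Theorems 5 and 6).

### 1.1 Related work

**Multi-agent contracts.** Moral hazard in teams goes back to Holmström (1982), and its combinatorial study to Babaioff et al. (2012). Dütting et al. (2023) give constant-factor approximations for submodular and XOS rewards. Feldman et al. (2026) improve the submodular factor to $3.287+\varepsilon$ with demand queries.

For subadditive rewards and $n$ agents, Dütting et al. (2023) prove an $\Omega(\sqrt n)$ lower bound. Ezra et al. (2026) give an $O(\sqrt n)$-approximation, which also covers combinatorial actions. For binary actions, the case $k=n$ of our results identifies the constant in this $\Theta(\sqrt n)$ bound.

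**Constrained contracts.** Gong et al. (2025) obtain a $0.0197$ fraction of $\mathrm{OPT}_k$ for XOS rewards, using a demand oracle restricted to sets of size at most $k$. The closest question to ours is the *price of frugality* of Feldman et al. (2025), which compares two payment budgets $b<B$. For XOS rewards they show that it is $\Theta(\min\{B/b,n\})$, provided that every single agent is affordable. They obtain exact values for reward and welfare in the submodular case. Their downsizing lemmas limit total payment rather than team size and lose constant factors, so they do not distinguish $r$ from $R(r)$.

**Techniques.** Three ideas come from Dütting et al. (2023): square roots of costs, deleting agents in order of a normalized marginal, and hiding a team in a symmetric instance. Bounding costs by singleton rewards and splitting into blocks of size about $\sqrt n$ appear in Ezra et al. (2026). Using a uniform price to handle a cardinality constraint follows Badanidiyuru et al. (2012). The exact constants come from Lemma 3, together with the instances of Lemma 4, on which its first bound is asymptotically tight.

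### 1.2 Organization

Section 2 fixes the model, and Section 3 develops the common tools. Sections 4 and 5 bound the price of the constraint for XOS and subadditive rewards. Section 6 treats approximation, and Section 7 concludes.

## 2 Preliminaries

**The model.** There is a set $A$ of $n$ agents, and agent $i$ has effort cost $c(i)\ge0$. The expected reward $f:2^A\to\mathbb R_{\ge0}$ is monotone, with $f(\emptyset)=0$. For $i\in S$, write $\Delta_i(S)=f(S)-f(S\setminus\{i\})$.

The cheapest linear contract that incentivizes $S$ pays each $i\in S$ the share $c(i)/\Delta_i(S)$, where $0/0=0$. It pays the other agents nothing, so they gain nothing by joining the team or replacing a member. The principal's utility is
$$g(S)=\Big(1-\sum_{i\in S}\frac{c(i)}{\Delta_i(S)}\Big)f(S),$$
with $g(S)=-\infty$ if a share is infinite. Multiplying $f$ and $c$ by a common factor multiplies $g$ by that factor. We use such scalings freely.

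**The price of the constraint.** Let $\mathrm{OPT}_k=\max_{|S|\le k}g(S)$. For a class $\mathcal F$ of reward functions and $1\le k<\ell$, define
$$\Pi_{\mathcal F}(k,\ell)=\sup\frac{\mathrm{OPT}_\ell}{\mathrm{OPT}_k},$$
where the supremum is over all instances with $f\in\mathcal F$ and $\mathrm{OPT}_k>0$.

**Reward function classes.** The function $f$ is:

- *submodular* if $\Delta_i(T)\ge\Delta_i(S)$ whenever $i\in T\subseteq S$;
- *XOS* if every $S$ has a *supporting clause*, that is, a nonnegative additive function $a\le f$ with $a(S)=f(S)$;
- *subadditive* (SA) if $f(S\cup T)\le f(S)+f(T)$ for all $S,T$.

Each class is contained in the next (Lehmann et al. 2006).

For submodular rewards the price is $\ell/k$. Indeed, a team $S$ with $|S|>k$ has a $k$-subset with reward at least $kf(S)/|S|$, and passing to a subset raises no share. Equality holds for $f(S)=|S|$ with zero costs.

**Value and demand queries.** A value query returns $f(S)$. Given prices $p$, a demand query returns a maximizer of $f(S)-p(S)$. A *capped* demand query, as in Gong et al. (2025), maximizes only over $|S|\le k$. An $M$-approximation is a set $S$ with $|S|\le k$ and $Mg(S)\ge\mathrm{OPT}_k$. Running times count queries and arithmetic operations, including square roots.

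**Notation.** Put $x_i=\sqrt{c(i)}$, write $x(T)$ and $c(T)$ for sums over $T$, and let
$$C(T)=\tfrac12\big(x(T)^2+c(T)\big).$$
Then $C(T)-C(T\setminus\{i\})=x_i\,x(T)$ for $i\in T$.

The logarithmic mean
$$L(a,b)=\frac{a-b}{\ln a-\ln b}=\int_0^1a^{1-\tau}b^\tau\,d\tau$$
is increasing, homogeneous, jointly concave, and at least $\sqrt{ab}$. For $t=1/r$ we have $1/R(r)=L(t,t-t^2/2)$. Hence $R$ is increasing and $R(r)\ge r$.

## 3 Turning reward into utility

We begin with elementary bounds on a profitable team.

**Lemma 1** *Let $f$ be subadditive and $g(S)>0$. Let $\alpha_i$ be the share of $i$ in $S$, and let $\alpha=\sum_{i\in S}\alpha_i<1$.*

1. *For $i\in S$, we have $c(i)\le\alpha_if(\{i\})$ and $(1-\alpha_i)f(\{i\})\le\mathrm{OPT}_1$. Hence $g(S)\le|S|\,\mathrm{OPT}_1$.*
2. *If $S$ has a supporting clause $a$, then $c(i)\le\alpha_ia_i$ for $i\in S$, and $x(S)^2\le\alpha f(S)$.*
3. *Suppose that $\mathrm{OPT}_1\le1$ and $0<\varepsilon\le\frac12$, and let $B=\{i\in S:\alpha_i\le\varepsilon\}$. Then $c(i)\le2\varepsilon$ for $i\in B$, and*
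$$g(S)\le1/\varepsilon+(1-\alpha)f(B),\qquad x(B)\le(1+\varepsilon)\sqrt{\alpha|S|}.$$

*Proof* We have $c(i)=\alpha_i\Delta_i(S)$ and $\Delta_i(S)\le f(\{i\})$. Thus $(1-\alpha_i)f(\{i\})\le f(\{i\})-c(i)\le\mathrm{OPT}_1$. Summing over $S$ and using subadditivity completes part 1.

Part 2 follows from $\Delta_i(S)\le a_i$ and the Cauchy–Schwarz inequality.

For part 3, note that $|S\setminus B|\le1/\varepsilon$, and that every $i\in S$ has $(1-\alpha)f(\{i\})\le1$. Subadditivity gives the bound on $g(S)$. For $i\in B$, part 1 gives $c(i)\le\alpha_i/(1-\varepsilon)\le2\varepsilon$. The bound on $x(B)$ follows from Cauchy–Schwarz and $(1-\varepsilon)^{-1/2}\le1+\varepsilon$. □

Our constants are determined by one curve. Let $h(y)=y-1-\ln y$ for $y\ge1$, and $h(y)=0$ for $0\le y\le1$. This function is convex and differentiable. Define $\varphi:[0,\infty)\to[1,\infty)$ by
$$h(\varphi(z))=z^2/2 .$$
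Let $y_*\approx3.513$ be the root greater than $1$ of $y-1=2\ln y$, and put
$$z_*=\sqrt{y_*-1}\approx1.585,\qquad\kappa=\frac{y_*}{z_*}\approx2.216,\qquad\rho=\max_{0\le\alpha\le1}\kappa(1-\alpha)\sqrt\alpha=\frac{2\kappa}{3\sqrt3}\approx0.853 .$$

**Lemma 2** *The function $\varphi$ is increasing and convex, and $z/\varphi'(z)=1-1/\varphi(z)$ for $z>0$. The ratio $\varphi(z)/z$ decreases on $(0,z_*]$ and increases afterwards. Moreover, $\varphi(z_*)=y_*$ and $\varphi'(z_*)=\kappa$.*

*Proof* Differentiating the definition gives $\varphi'=z/v$, where $v=1-1/\varphi$. Therefore
$$(\varphi')^2=\frac{2h(\varphi)}{v^2}=2\sum_{m\ge2}\Big(1-\frac1m\Big)v^{m-2},$$
which increases with $z$. Also, $z\varphi'/\varphi=2-2\ln\varphi/(\varphi-1)$ is increasing and equals $1$ when $\varphi=y_*$. Finally, $h(y_*)=z_*^2/2$. □

A set with large reward and small cost may still have small marginals, and hence low utility. Algorithm 1 finds a profitable subset of it.

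**Algorithm 1** Peel$(T)$

> 1. While $T$ contains an agent of positive cost, delete such an agent $i$ that minimizes $\Delta_i(T)/x_i$.
> 2. Return a set of largest utility among those visited, including the first and the last.

The last set has utility equal to its reward, so the output has nonnegative utility.

**Lemma 3** *Let $f$ be any monotone reward function and $U=\mathrm{Peel}(T)$. If $g(U)\le1$, then*
$$f(T)\le\varphi\big(\sqrt{2C(T)}\big).\tag{1}$$
*Whatever the value of $g(U)$, every $\theta\in(0,1)$ satisfies*
$$\theta f(T)-C(T)\le g(U)\ln\frac1{1-\theta},\tag{2}$$
$$\theta f(T)-x(T)^2\le2g(U)\big(1-\sqrt{1-\theta}\big).\tag{3}$$

*Proof* Suppose first that $g(U)\le1$. We prove by backward induction that every visited set $V$, with $y=f(V)$, satisfies
$$h(y)\le C(V)\qquad\text{and}\qquad y-1\le x(V)\sqrt y.\tag{4}$$
Both claims are trivial if $y\le1$, which covers the last set.

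Let $y>1$. Let $i$ be the agent deleted from $V$, and put $m=\Delta_i(V)$. If $m>0$, the choice of $i$ bounds the total share of $V$ by $x_ix(V)/m$. Since $g(V)\le1$, that share is at least $1-1/y$. Hence
$$m(1-1/y)\le x_i\,x(V),\tag{5}$$
and this also holds if $m=0$. Convexity of $h$ and the induction hypothesis give
$$h(y)\le h(y-m)+m(1-1/y)\le C(V\setminus\{i\})+x_ix(V)=C(V).$$

Now suppose that $y-1>x(V)\sqrt y$. Then (5) gives $m\le x_i\sqrt y$, and so
$$y-m-1>(x(V)-x_i)\sqrt y\ge x(V\setminus\{i\})\sqrt{y-m}.$$
This contradicts the induction hypothesis. Thus (4) holds, and (1) follows.

Take $V=T$. The first part of (4) bounds the left side of (2) by $\max_y(\theta y-h(y))=\ln\frac1{1-\theta}$. If $y>1$, the second part bounds the left side of (3) by
$$2-(1-\theta)y-1/y\le2-2\sqrt{1-\theta}.$$
If $y\le1$, that side is at most $\theta\le2-2\sqrt{1-\theta}$.

In general, divide $f$ and $c$ by any $u>g(U)$, which does not change the run of the algorithm. Apply these bounds and let $u\downarrow g(U)$. □

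We next define instances that follow the curve $\varphi$. For $0<\gamma\le z_0\le z_*$, let
$$\psi(z)=\begin{cases}\varphi(z),&z\le z_0,\\ z\,\varphi(z_0)/z_0,&z\ge z_0.\end{cases}$$
In the instance $I(\gamma,z_0)$, every cost is $\gamma^2$ and $f(S)=b(|S|)$, where $b(0)=0$ and $b(j)=\psi(\gamma j)$ for $j\ge1$.

**Lemma 4** *The reward of $I(\gamma,z_0)$ is XOS. If $\gamma|S|\le z_0$, then $g(S)\le\varphi(\gamma)$. If $z_0=z_*$, this bound holds for every $S$.*

*Proof* By Lemma 2, $b(j)$ is nondecreasing and $b(j)/j$ is nonincreasing. Every sequence with these two properties defines an XOS function, because
$$b(|S|)=\max_{T\ne\emptyset}\ b(|T|)\,\frac{|S\cap T|}{|T|}.$$

A singleton has utility at most $b(1)=\varphi(\gamma)$. Let $|S|\ge2$ and $z=\gamma|S|$. In both cases of the lemma, $\psi$ is convex on $[0,z]$. Each marginal is therefore at most $\gamma\psi'(z)$, where $\psi'$ is the left derivative, and the total share is at least $z/\psi'(z)$.

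If $z\le z_0$, Lemma 2 gives $g(S)\le1$. If $z\ge z_0=z_*$, then $g(S)\le\kappa z-z^2\le1$, because this quadratic equals $1$ at $z_*$ and $z_*>\kappa/2$. □

## 4 The price for XOS rewards

Algorithm 2 shrinks a team in two stages. It first reaches size $k$ while balancing $f$ against $C$, and it then peels. For $|V|=j\ge k$, the mean of $C$ over the $k$-subsets of $V$ is
$$\overline C(V)=\frac kj\,c(V)+\frac{k(k-1)}{2j(j-1)}\big(x(V)^2-c(V)\big),$$
where the second term is zero if $k=1$.

**Algorithm 2** Downsize$(S,k)$, for $g(S)>0$

> 1. If $|S|\le k$, return $S$.
> 2. Let $\alpha$ be the total share of $S$. Set $t=k/|S|$ and $\eta=c(S)/(\alpha f(S))$, with $\eta=0$ if $\alpha=0$.
> 3. Set $\theta=1-(1-t/2)(1-\eta)$ and $\Phi(V)=\theta kf(V)/|V|-\overline C(V)$.
> 4. Start with $V=S$. While $|V|>k$, delete an agent $i$ that maximizes $\Phi(V\setminus\{i\})$.
> 5. Return Peel$(V)$.

**Theorem 1** *Let $f$ be XOS, $k<\ell$ and $r=\ell/k$. Given $S$ with $|S|\le\ell$ and $g(S)>0$, Algorithm 2 makes $O(\ell^2)$ value queries and returns $U\subseteq S$ with $|U|\le k$ and $R(r)g(U)\ge g(S)-\mathrm{OPT}_1$. In particular,*
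$$\mathrm{OPT}_\ell\le R(r)\,\mathrm{OPT}_k+\mathrm{OPT}_1.$$
*Moreover, $\Pi_{\rm XOS}(k,\ell)\le\frac12\big(1+\sqrt{1+4R(r)^2}\big)$. If all costs are equal, then $\sqrt{k/(k+1)}\,\mathrm{OPT}_\ell\le R(r)\,\mathrm{OPT}_k$.*

*Proof* We may assume $|S|>k$. Write $F=f(S)$ and $G=g(S)=(1-\alpha)F$. Lemma 1 gives $\eta\le1$. It also gives $c(S)\le\alpha\,\mathrm{OPT}_1/(1-\alpha)$, so $\eta\le\mathrm{OPT}_1/G$. We claim that
$$R(r)\,g(U)\ge G\sqrt{1-\eta}.\tag{6}$$
This is trivial if $\eta=1$, so assume $\eta<1$.

By Lemma 1(2),
$$\overline C(S)\le\frac{t^2}2x(S)^2+t\Big(1-\frac t2\Big)c(S)\le t\theta\alpha F.$$
Hence $\Phi(S)\ge t\theta G$.

For $|V|=j>k$, a supporting clause shows that $\sum_{i\in V}f(V\setminus\{i\})\ge(j-1)f(V)$. The mean of $\overline C(V\setminus\{i\})$ over $i\in V$ equals $\overline C(V)$. Thus step 4 never decreases $\Phi$, and its final set satisfies $\theta f(V)-C(V)\ge t\theta G$.

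By (2),
$$\frac{g(U)}G\ge tL(1,1-\theta)=t\int_0^1(1-t/2)^\tau(1-\eta)^\tau\,d\tau\ge tL(1,1-t/2)\,L(1,1-\eta).$$
The last step is Chebyshev's integral inequality, which applies because both factors are nonincreasing in $\tau$. The right side is at least $\sqrt{1-\eta}/R(1/t)$, and $1/t\le r$. This proves (6).

The first assertions follow from $G\sqrt{1-\eta}\ge G-\mathrm{OPT}_1$. Squaring (6) and using $\mathrm{OPT}_1\le\mathrm{OPT}_k$ gives $G(G-\mathrm{OPT}_k)\le R(r)^2\mathrm{OPT}_k^2$, which is the bound on $\Pi_{\rm XOS}$. With equal costs, $c(S)=x(S)^2/|S|$, so $\eta\le1/(k+1)$. □

The coefficient is asymptotically attained by identical agents who are individually negligible.

**Theorem 2** *For all $4\le k<\ell$ there is an XOS instance with identical agents such that*
$$\mathrm{OPT}_1\le k^{-1/2},\qquad\mathrm{OPT}_k\le\varphi(3/\sqrt k)=1+O(k^{-1/2}),\qquad\mathrm{OPT}_\ell\ge R(\ell/k).$$

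*Proof* Put $r=\ell/k$, $y=2r/(2r-1)<2$, $z_0=\sqrt{2h(y)}<1$ and $\gamma=z_0/k$. Take $I(\gamma,z_0)$ with $\ell$ agents, and replace $b(j)$ by $\min\{b(j),j/\sqrt k\}$. Both monotonicity properties in the proof of Lemma 4 are preserved, so the reward remains XOS. The values at $j\ge2\sqrt k$ are unchanged, and $\mathrm{OPT}_1\le k^{-1/2}$.

Consider a team of size $j\le k$. If $j\ge2\sqrt k+1$, Lemma 4 bounds its utility by $\varphi(\gamma)$. Otherwise its reward is at most $\varphi(\gamma j)\le\varphi(3/\sqrt k)$.

The full team has reward $ry$. Since $\ell-1\ge k$, every marginal in it is $y/k$. Its total share is $rz_0^2/y$, so its utility is
$$ry-2r^2h(y)=2r^2\ln y=R(r).\qquad\square$$

When the number of seats is at least halved, neither equal costs nor a small $\mathrm{OPT}_1$ is needed. The proof keeps all the largest contributors, since they occupy few seats. It uses the following inequality.

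**Lemma 5** *Let $0<t\le\frac12$, $0\le w<1$ and $\nu=w+t(1-w)$. Define*
$$\Gamma_1(w)=L\big(\nu,\ t(1-t/2)(1-w)\big),\qquad\Gamma_2(w)=\tfrac12\Big(\nu+\sqrt{\nu t(1-t)(1-w)}\Big).$$
*Then $\max\{\Gamma_1(w),\Gamma_2(w)\}\ge\Gamma_1(0)=1/R(1/t)$.*

*Proof* Both functions are concave in $w$, and $\Gamma_2(1)=\frac12\ge\Gamma_1(0)$. It suffices to show that both are at least $\Gamma_1(0)$ at $w=t^2/4$. Then $\Gamma_1$ covers the interval $[0,t^2/4]$ and $\Gamma_2$ covers the rest.

Integrating $(1-s)^\tau\le1-\tau s-\tau(1-\tau)s^2/2$ over $\tau\in[0,1]$, with $s=t/2$, gives
$$\Gamma_1(0)\le t\,(1-t/4-t^2/48).$$
At $w=t^2/4$ we have $\nu\ge t(1+t/8)$ and
$$\sigma:=\sqrt{\nu t(1-w)}=t\sqrt{1+\frac{t(1-2t)}4-\frac{t^3(1-t)}{16}}\ \ge\ t\Big(1-\frac{t^2}{64}\Big).$$

Now
$$\Gamma_1(w)=\frac{t^2/2+(1-t^2/2)\,w}{\ln\frac1{1-t/2}+\ln\frac{\nu}{t(1-w)}}.$$
The first terms of the numerator and denominator have ratio $\Gamma_1(0)$. The second terms have ratio
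$$(1-t^2/2)\,L(\nu,t(1-w))\ge(1-t/4)\,\sigma\ge\Gamma_1(0).$$
Hence $\Gamma_1(w)\ge\Gamma_1(0)$.

Finally, $\sqrt{1-t}\ge1-3t/5$ for $t\le\frac12$. Therefore
$$\Gamma_2(w)\ge\frac t2\Big(2+\frac t8-\frac{3t}5-\frac{t^2}{64}\Big)\ge t\Big(1-\frac t4\Big)\ge\Gamma_1(0).\qquad\square$$

**Theorem 3** *If $k\to\infty$ and $\ell/k\to r\in[2,\infty)$, then $\Pi_{\rm XOS}(k,\ell)\to R(r)$.*

*Proof* Theorem 2 gives the lower bound. For the upper bound, consider any sequence of instances. In each, let $S$ be optimal for $\ell$ seats, with reward $F$, total share $\alpha$, utility $G$ and supporting clause $a$. We may assume $|S|>k$.

Let $H$ consist of the $q=\lceil\sqrt k\rceil$ members with largest $a_i$. Put $B=S\setminus H$ and $w=a(H)/F$. Every $i\in B$ has $a_i\le F/q$, so Lemma 1(2) gives $c(H)\le\alpha wF$ and $c(B)\le\alpha F/q$.

Pad $B$ with dummy elements to size $\ell$, and draw a uniformly random subset of size $k-q$. Let $T$ consist of $H$ and the agents drawn, so that $|T|\le k$. Each agent of $B$ is drawn with probability $t=(k-q)/\ell$, and each pair with probability at most $t^2$. With $\nu=w+t(1-w)$, we have $\mathbb Ef(T)\ge\nu F$.

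By $x_i\le\sqrt{\alpha_ia_i}$ and Cauchy–Schwarz,
$$\mathbb E\,x(T)^2\le\big(x(H)+tx(B)\big)^2+c(B)\le\alpha F\big(w+t^2(1-w)+1/q\big)=:\alpha F\nu\theta_2.$$
Combining this with $c(T)\le\alpha F(w+1/q)$ gives
$$\mathbb E\,C(T)\le\alpha F\big(w+t^2(1-w)/2+1/q\big)=:\alpha F\nu\theta_1.$$

We have $t\to1/r$. Passing to a subsequence, we may assume that $w\to\bar w$.

**Case 1.** Suppose $\bar w<1$. Then eventually $0<\theta_1\le\theta_2<1$. Take expectations in (2) with $\theta_1$, and in (3) with $\theta_2$. Since $g(\mathrm{Peel}(T))\le\mathrm{OPT}_k$, we obtain
$$\theta_1\nu G\le\mathrm{OPT}_k\ln\frac1{1-\theta_1},\qquad\theta_2\nu G\le2\,\mathrm{OPT}_k\big(1-\sqrt{1-\theta_2}\big).$$
The resulting lower bounds on $\mathrm{OPT}_k/G$ converge to $\Gamma_1(\bar w)$ and $\Gamma_2(\bar w)$, with $t=1/r$. By Lemma 5, one of these is at least $1/R(r)$.

**Case 2.** Suppose $\bar w=1$. Apply (3) to $H$ and let $\theta\to1$. Since $f(H)\ge wF$ and $x(H)^2\le\alpha wF$, we get $wG\le2\,\mathrm{OPT}_k$. Thus $\liminf\mathrm{OPT}_k/G\ge\frac12\ge1/R(r)$. □

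## 5 The price for subadditive rewards

For subadditive rewards, the relevant parameter is $\lambda=k/\sqrt\ell$. Let $\lambda_*=\sqrt3\,z_*\approx2.746$. The function $4(y-1)-2\ln y$ increases from $0$ to $\lambda_*^2$ on $[1,y_*]$. For $0<\lambda<\lambda_*$, let $y_\lambda$ be the point where it equals $\lambda^2$. Define
$$W(\lambda)=\begin{cases}2y_\lambda(y_\lambda-1)/\lambda^3,&\lambda<\lambda_*,\\ \rho,&\lambda\ge\lambda_*.\end{cases}$$

**Lemma 6** *Let $\mu(\alpha)=\min\{\lambda,z_*/\sqrt\alpha\}$, with $\mu(0)=\lambda$. Then*
$$W(\lambda)=\max_{0\le\alpha\le1}\ (1-\alpha)\,\frac{\varphi\big(\mu(\alpha)\sqrt\alpha\big)}{\mu(\alpha)}\ \ge\ \rho,$$
*and the maximum is attained in $(0,1)$.*

*Proof* By Lemma 2, the objective is at least $\kappa(1-\alpha)\sqrt\alpha$, with equality when $\lambda\sqrt\alpha\ge z_*$. This lower bound increases up to $\alpha=1/3$, where it equals $\rho$, and then decreases.

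When $\lambda\sqrt\alpha\le z_*$, substitute $y=\varphi(\lambda\sqrt\alpha)$. The objective becomes $y(\lambda^2-2h(y))/\lambda^3$, with derivative $(\lambda^2-4(y-1)+2\ln y)/\lambda^3$.

If $\lambda\ge\lambda_*$, this branch increases until it meets the other at some $\alpha\le1/3$, so the maximum is $\rho$. If $\lambda<\lambda_*$, it peaks at $y_\lambda$, where $\alpha=2h(y_\lambda)/\lambda^2\in(0,1)$ and its value is $W(\lambda)$. The other branch, if present, then lies in $\alpha>1/3$ and is decreasing. □

For the lower bounds, we create large marginals in one team by lowering the rewards of its proper subsets.

**Lemma 7** *Let $f_0$ be a monotone subadditive reward function with $1\le f_0(S)\le F$ for all $S\ne\emptyset$, where $F\ge2$. Let $f_0(Z)=F$, and define*
$$f_Z(S)=\begin{cases}\min\{f_0(S),F-1\},&S\subsetneq Z,\\ f_0(S),&\text{otherwise.}\end{cases}$$
*Then $f_Z$ is monotone and subadditive. The corresponding utilities satisfy $g_Z(Z)\ge(1-c(Z))F$, and $g_Z(S)\le\max\{0,g_0(S)\}$ for $S\subsetneq Z$.*

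*Proof* Truncation on a family closed under taking subsets preserves monotonicity.

Consider two nonempty sets. If the reward of either was lowered, their new rewards sum to at least $(F-1)+1=F$. Otherwise, subadditivity follows from that of $f_0$ and from $f_Z\le f_0$.

Every marginal in $Z$ is at least $1$, which bounds the total share of $Z$ by $c(Z)$. Within a proper subset of $Z$, truncation raises neither the reward nor any marginal. □

**Theorem 4** *As $\ell\to\infty$, uniformly over $1\le k<\ell$,*
$$\Pi_{\rm SA}(k,\ell)=\big(1+O(\ell^{-1/6})\big)\,\sqrt\ell\;W\big(k/\sqrt\ell\big).$$

*Proof* **Upper bound.** Scale so that $\mathrm{OPT}_k=1$. Let $S$ be optimal for $\ell$ seats, with total share $\alpha$. Take $B$ from Lemma 1(3) with $\varepsilon=\ell^{-1/3}$.

Put $\mu=\mu(\alpha)$, $z=\mu\sqrt\alpha\le z_*$ and $j=\lfloor\mu\sqrt\ell\rfloor\le k$. Either $\mu\sqrt\ell=k$ or $\mu>1$. In both cases $j\ge(1-\ell^{-1/2})\mu\sqrt\ell$.

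Sort $B$ by nonincreasing cost, and deal its members cyclically into $N=\lceil\ell/j\rceil$ blocks. Each block $T$ has at most $j$ members. Each member of $T$ after the first has $x_i$ at most the average over the preceding $N$ agents. Therefore
$$x(T)\le x(B)/N+\sqrt{2\varepsilon}\le z+O(\sqrt\varepsilon).$$
Since $c(T)\le\sqrt{2\varepsilon}\,x(T)$, we also have $\sqrt{2C(T)}\le z+O(\sqrt\varepsilon)$.

Every subset of $T$ has utility at most $1$, so (1) applies. The function $\varphi$ is at least $1$ and is Lipschitz on bounded intervals. Hence $f(T)\le(1+O(\sqrt\varepsilon))\varphi(z)$. Summing over the blocks and using Lemmas 1(3) and 6,
$$g(S)\le\frac1\varepsilon+\big(1+O(\sqrt\varepsilon)\big)(1-\alpha)\Big(\frac{\sqrt\ell}\mu+1\Big)\varphi(z)\le\big(1+O(\ell^{-1/6})\big)\sqrt\ell\,W(\lambda).$$

**Lower bound.** Let $\alpha$ attain the maximum in Lemma 6. Put $\gamma=\sqrt{\alpha/\ell}$ and $z_0=\min\{\gamma k,z_*\}=\mu(\alpha)\sqrt\alpha$. Take $I(\gamma,z_0)$ on a set $Z$ of $\ell$ agents. Its full reward $F=\gamma\ell\,\varphi(z_0)/z_0$ satisfies $(1-\alpha)F=\sqrt\ell\,W(\lambda)$. In particular, $F\ge2$ for large $\ell$.

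Apply Lemma 7. Since $c(Z)=\alpha$, the new instance has $\mathrm{OPT}_\ell\ge\sqrt\ell\,W(\lambda)$. Lemmas 4 and 7 give $\mathrm{OPT}_k\le\varphi(\gamma)=1+O(\ell^{-1/2})$. □

As $\lambda\to0$, we have $W(\lambda)\sim1/\lambda$. The price is therefore asymptotic to $\ell/k$ when $k=o(\sqrt\ell)$. To leading order, it stops falling at $k=\lambda_*\sqrt\ell$.

## 6 Approximation for subadditive rewards

The upper bound in Theorem 4 shows that a good team contains a block worth peeling. Algorithm 3 finds such a block with one demand query for each guess $u$ of its utility. We assume $k\ge8$ and $\mathrm{OPT}_1>0$. In the remaining cases, the best team of size at most one suffices by Lemma 1(1).

**Algorithm 3** Approximation for subadditive rewards

> 1. Set $\varepsilon=k^{-1/3}$, and record the best singleton.
> 2. For each $u=(1+\varepsilon)^j\,\mathrm{OPT}_1\le k\,\mathrm{OPT}_1$, where $j=0,1,\dots$:
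>    - Set $p_i=\kappa\sqrt{u\,c(i)}+y_*u/k$ if $c(i)\le2\varepsilon u$, and $p_i=f(\{i\})+u$ otherwise.
>    - Obtain a demand set $D$ at prices $p$, and order it arbitrarily.
>    - Let $T$ be the shortest prefix of $D$ with $p(T)\ge y_*u$, or $T=D$ if there is none.
>    - Record Peel$(T)$.
> 3. Return the recorded set of largest utility.

**Theorem 5** *For subadditive rewards, Algorithm 3 computes a $(\rho+O(k^{-1/6}))\sqrt k$-approximation in polynomial time. It uses value queries and either ordinary or capped demand queries.*

*Proof* There are $O(k^{1/3}\log k)$ guesses. With either oracle, $D$ has surplus at least that of any of its subsets. Thus every $V\subseteq D$ satisfies
$$f(V)\ge f(D)-f(D\setminus V)\ge p(V).\tag{7}$$
In particular, every member of $D$ has $c(i)\le2\varepsilon u$. Each has price at least $y_*u/k$, so $|T|\le k$.

Let $M=(1+\varepsilon)\rho\sqrt k+1/\varepsilon+2y_*$. If $\mathrm{OPT}_1\ge\mathrm{OPT}_k/M$, the singleton suffices. Otherwise, since $\mathrm{OPT}_k\le k\,\mathrm{OPT}_1$, some guess satisfies
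$$Mu\le\mathrm{OPT}_k\le(1+\varepsilon)Mu.$$
Consider this guess, and scale so that $u=1$.

Apply Lemma 1(3) to an optimal team. It gives a set $B$ with $|B|\le k$ and
$$(1-\alpha)f(B)\ge(1+\varepsilon)\rho\sqrt k+2y_*,\qquad(1-\alpha)\kappa\,x(B)\le(1+\varepsilon)\rho\sqrt k.$$
Since $p(B)\le\kappa x(B)+y_*$, it follows that $f(D)\ge f(B)-p(B)\ge y_*$. Together with (7), this gives $f(T)\ge y_*$ in both cases of the definition of $T$.

Without its last member, $T$ has price below $y_*$. Thus $x(T)\le z_*+\sqrt{2\varepsilon}$ and $C(T)\le z_*^2/2+O(\sqrt\varepsilon)$. Apply (2) with $\theta=1-1/y_*$. Since $y_*-1=z_*^2=2\ln y_*$,
$$g(\mathrm{Peel}(T))\ge\frac{y_*-1-C(T)}{\ln y_*}\ge1-O(\sqrt\varepsilon).$$
Comparing this with $\mathrm{OPT}_k\le(1+\varepsilon)M$ proves the theorem. □

The lower bound of Dütting et al. (2023) raises the reward of a hidden team. A query with zero prices, capped at the size of that team, would reveal it. Lemma 7 only lowers rewards, and so it hides a team from capped queries as well.

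**Theorem 6** *For every $\delta\in(0,\rho)$ there is $\xi>0$ such that the following holds for all sufficiently large $k$ and all $n\ge k$. Suppose that a randomized algorithm makes at most $e^{\xi k}$ value, demand and capped demand queries, with caps of its choice. Then, on some subadditive instance with $n$ agents, it returns a $(\rho-\delta)\sqrt k$-approximation with probability at most $e^{-\xi k}$. The oracles break ties by a fixed order on sets.*

*Proof* Fix $\varepsilon\in(0,\frac12)$ with $\rho\sqrt{1-\varepsilon}>\rho-\delta$. Put $s=\lfloor(1-\varepsilon)k\rfloor$ and $\gamma=1/\sqrt{3s}$. Take the costs and the sequence $b$ of $I(\gamma,z_*)$, and let $f_0(S)=b(\min\{|S|,s\})$. This function is XOS by the criterion in the proof of Lemma 4. For large $k$, its maximum is $F=\kappa\sqrt{s/3}$.

Teams with more than $s$ members have zero marginals. Hence Lemma 4 gives $g_0(S)\le\varphi(\gamma)=1+o(1)$ for every $S$.

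Let $Z$ be a uniformly random $s$-subset of $A$, and form $f_Z$ as in Lemma 7. Then $g_Z(Z)\ge\frac23F=\rho\sqrt s$.

Call $S$ *changed* if $f_Z(S)\ne f_0(S)$. For large $k$, a set of size at most $s/2$ has reward at most $F/2\le F-1$ and is not changed. A changed set lies in $Z$. So any fixed set is changed with probability at most $(s/n)^{s/2}\le(1-\varepsilon)^{s/2}$.

Fix the random bits of the algorithm and run it on $f_0$. List the sets whose values it asks for and the sets returned by its demand queries. If its output $S$ is feasible, also list $S$ and the sets $S\setminus\{i\}$ for $i\in S$. The list has at most $e^{\xi k}+k+1$ entries and does not depend on $Z$.

Suppose that no listed set is changed. Since $f_Z\le f_0$, every demand answer remains optimal under $f_Z$, and no new maximizer appears. The run on $f_Z$ is therefore identical. Its output is infeasible or has utility at most $\varphi(\gamma)$, so for large $k$ it is not a $(\rho-\delta)\sqrt k$-approximation.

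The success probability, averaged over $Z$, is thus at most $(e^{\xi k}+k+1)(1-\varepsilon)^{s/2}$. This is below $e^{-\xi k}$ for small $\xi$ and large $k$, and some $Z$ does no better than the average. □

## 7 Conclusion

We have measured how much utility a principal can lose by limiting the size of her team. Table 1 shows that the value of a single seat separates the three standard classes of reward functions. For subadditive rewards, that value agrees to leading order with the best approximation factor under value and demand queries.

**Table 1** Worst-case ratio $\mathrm{OPT}_\ell/\mathrm{OPT}_k$ as $k\to\infty$, up to a factor $1+o(1)$

| Rewards | $\ell=k+1$ | $\ell=2k$ |
|---|---|---|
| Submodular | $1$ | $2$ |
| XOS, with equal costs or $\mathrm{OPT}_1=o(\mathrm{OPT}_k)$ | $\ln4\approx1.386$ | $8\ln\frac43\approx2.301$ |
| XOS, unrestricted | between $1.386$ and $1.974$ | $8\ln\frac43\approx2.301$ |
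| Subadditive | $\rho\sqrt k$ | $\rho\sqrt{2k}$ |

One case remains open. For XOS rewards and $1\le r<2$, we have not shown that the term $\mathrm{OPT}_1$ can be dropped in the limit. By Theorem 1, a counterexample would need unequal costs and an agent who alone yields a constant fraction of the optimal utility.
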